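# Guaranteed Equilibria Can Require Exponential Communication in Economies with Indivisibilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study quasi-linear economies in which buyers and sellers trade $m$ indivisible goods. We construct classes of monotone valuations that guarantee a competitive equilibrium for every finite set of agents and every feasible endowment, but on which markets cannot be cleared quickly. With one buyer and one seller, an equilibrium price vector is known in advance and the gains from trade are positive. Still, every randomized protocol needs $2^{\Omega(m)}$ bits in the worst case to find any trade with positive surplus. On a variant of the class, $2^{\Omega(m^{\varepsilon})}$ bits are needed to bring excess demand below order $m^{1-\varepsilon}$. Hence no auction with polynomially many singleton demand reports is efficient on all classes that guarantee equilibrium. If the guarantee is required only for one unit of each good, polynomial communication cannot even secure more than a fraction $O(m^{-1/2+\varepsilon})$ of the welfare in an auction.

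*JEL Classification:* C62; D44; D47; D51; D83

*Keywords:* Tâtonnement, Dynamic Auction, Competitive Equilibrium, Indivisibilities, Communication Complexity

## 1 Introduction

In markets for indivisible goods, existence theorems have regularly come with auctions. Kelso and Crawford (1982) proved existence under gross substitutes by means of an adjustment process, and Ausubel (2006) gave an incentive compatible auction for the same preferences. The pattern was repeated for substitutes and complements (Sun and Yang 2006, 2009) and for sign-consistent tree valuations (Candogan, Ozdaglar and Parrilo 2015). The unimodular demand types of Danilov, Koshevoy and Murota (2001) and Baldwin and Klemperer (2019) received their auction from Fujishige and Yang (2025).

Drexl and Kleiner (2015) unify several of these processes in a model with buyers and sellers. They stress that practical auctions ask a bidder for one bundle per round and not for her whole demand set. They close by asking whether a price adjustment process can be designed wherever equilibrium is guaranteed to exist.

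For prices alone the answer is now known to be positive. Whenever an equilibrium exists, polynomially many demand reports determine an equilibrium price vector and the maximal welfare (Nisan and Segal 2006, Blumrosen and Nisan 2009, Paes Leme and Wong 2020). An auction, however, must also say who gets what. We show that this can require exponential communication, whatever the rules of the auction and even if all agents cooperate.

Specifically, we construct classes of finite, integer-valued and monotone valuations for buyers and sellers. An equilibrium exists for any number of agents from the class and any feasible endowment (Theorem 1). In a bilateral economy from the class, both an equilibrium price vector and the gains from trade are common knowledge. Yet a protocol that uses fewer than $2^{cm}$ bits finds a trade with positive surplus only with exponentially small probability, for some constant $c>0$ and a suitable distribution of valuations (Theorem 2). The same theorem covers approximate market clearing at arbitrary prices. For auctions with unit supply, a simpler construction shows that an existence guarantee at that supply does not improve the exponent in the $\sqrt m$ approximation ratio that is available for arbitrary monotone valuations (Theorem 3).

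The classical lower bounds for combinatorial auctions (Nisan 2002, Nisan and Segal 2006) do not yield such results. They show that efficiency is hard to verify, whereas on our classes prices verify it with a short message. Roughgarden and Talgam-Cohen (2015) show that an existence guarantee makes the maximal welfare no harder to compute than demand. For gross substitutes, Nisan and Segal (2006) pass from the welfare to the allocation by self-reduction. Our results show that this last step cannot be based on the guarantee alone. The closest analogues are the lower bounds for Nash equilibria of Hart and Mansour (2010) and Babichenko and Rubinstein (2017). In our setting, by contrast, equilibrium prices minimize a convex function.

Two ingredients are borrowed. Finding a common element of two sets that are bound to intersect is the monotone game of Karchmer and Wigderson (1990), for which Raz and Wigderson (1992) proved randomized lower bounds. The Appendix proves the version with small success probability that we need. The idea that an arbitrary part of an error-correcting code can be removed from a well-behaved set system goes back to Knuth's (1974) construction of matroids. Our main contribution is an embedding of the game that preserves existence in all economies.

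### Illustration: Hiding a Trade

Suppose that a contract consists of $k$ blocks and specifies one letter in each, so that contracts are words. Each letter in each block is a good. The buyer accepts a set of words $A$ and the seller a set $B$. If every possible $A$ meets every possible $B$, an acceptable trade always exists, but it may be hard to find.

This does not guarantee equilibrium in other economies. Let two buyers accept exactly the words $000$, $011$, $101$ and $110$, and supply each letter once in each block. Uniform lotteries over the four words clear the market on average. No two of the words are complementary, so no allocation satisfies both buyers, and there is no equilibrium.

We use three devices to prevent such failures. First, an agent chooses each letter three times and objects only to consistent choices that spell a rejected word. Two agents on the same side can then avoid rejected words by exchanging single letters. Second, the choices of buyers and sellers are linked in a chain. The endowment then either fixes the letters of a block or leaves the whole alphabet available. Third, each side always accepts certain public words. These never help in the bilateral economy with zero endowment, but they provide a solution when the endowment fixes some blocks and not others.

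Section 2 describes the model and Section 3 defines the valuations. Section 4 proves existence and Section 5 the lower bound. Section 6 treats auctions, and Section 7 concludes.

## 2 Economy

Let $G$ be a set of $m$ goods and $N$ a finite, non-empty set of agents. A *buyer* has a valuation $v_i:\{0,1\}^G\to\mathbb R$ and a *seller* has a valuation $v_i:\{-1,0\}^G\to\mathbb R$. We call a valuation *standard* if it is integer-valued and non-decreasing and $v_i(0)=0$. At prices $p\in\mathbb R^G$, the indirect utility of agent $i$ is $U_i(p)=\max_x\{v_i(x)-\langle p,x\rangle\}$, and $D_i(p)$ is the set of maximizers.

With $n_+$ buyers and $n_-$ sellers, an endowment $\bar x\in\mathbb Z^G$ is *feasible* if $-n_-\le \bar x_g\le n_+$ for all $g$. An *allocation* is a list of bundles $x^i$ that sum to $\bar x$. Its *welfare* is $\sum_i v_i(x^i)$. It forms a *competitive equilibrium* with $p$ if $x^i\in D_i(p)$ for all $i$.

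**Definition 1.** *A class of valuations* guarantees equilibrium *if every economy with valuations from the class, repetitions allowed, has a competitive equilibrium at every feasible endowment.*

Our lower bounds apply to every way of exchanging information.

**Definition 2.** *A deterministic* protocol of length $c$ *has at most $c$ steps. In each step one agent, determined by the earlier bits, announces a bit that depends on her valuation and on the earlier bits. The output is a function of the announced bits. A* randomized protocol *is a distribution over deterministic ones.*

The announcements of an auctioneer are functions of earlier reports and cost nothing. She may therefore use personalized or non-linear prices of any precision.

## 3 Preferences and Coding

Fix an integer $k\ge3$, an odd integer $T\ge 1$ and the alphabet $\Sigma=\{0,\dots,255\}$. A *word* is an element of $\Sigma^k$. Its positions are called *blocks* and are numbered cyclically. We write $w[j,s]$ for the word $w$ with its $j$th letter replaced by $s$. The following coloring provides the public words.

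**Lemma 1.** *There is a map $H:\Sigma^k\to\mathbb Z_3$ with $H(0,\dots,0)=0$ and the following properties.*

*(i) If $w$ and $w'$ differ in block $j-1$ or $j+1$, then $s\mapsto(H(w[j,s]),H(w'[j,s]))$ maps $\Sigma$ onto $\mathbb Z_3^2$.*

*(ii) For all $w$ and $j$, the map $s\mapsto H(w[j,s])$ takes every value at least three times.*

*Proof.* Let $H(w)=\sum_j\varphi(w_j,w_{j+1})$, where $\varphi:\Sigma^2\to\mathbb Z_3$ vanishes on the diagonal and has independent uniform entries elsewhere. For (i) it suffices that, for all pairs of letters $(l,r)\ne(l',r')$, the map

$$s\mapsto\big(\varphi(l,s)+\varphi(s,r),\ \varphi(l',s)+\varphi(s,r')\big)$$

is onto. At least 252 letters lie outside $\{l,r,l',r'\}$. Their images are uniform on $\mathbb Z_3^2$, and they are independent because they involve disjoint entries of $\varphi$. Hence some map fails to be onto with probability at most $9\cdot2^{32}(8/9)^{252}$. This is less than one since $(8/9)^6<1/2$. Part (ii) follows from (i) by choosing any $w'$ that differs from $w$ in block $j-1$. □

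Each block $j$ has six *slots* $(j,1),\dots,(j,6)$. Odd slots belong to buyers and even slots to sellers. For $r\le5$, the *link* $(j,r)$ joins the slots $(j,r)$ and $(j,r+1)$, so it has one end on each side of the market. For every link and every letter $s\neq0$ there is a *group* of $T$ goods $g=(j,r,s,t)$, $1\le t\le T$. Thus $m=1275\,kT$. Define weights and a norm by

$$\lambda_{(j,r,s,t)}=6\cdot2^{255(r-1)+s-1},\qquad \|x\|_\lambda=\sum_g\lambda_g|x_g|.$$

Within a block, different groups have different powers of two.

A *plan* $a$ of an agent assigns a letter to each of the $3k$ slots of her side. Its *package* $\chi(a)\in\{0,1\}^G$ consists of the groups $(j,r,s)$ for which $a$ has the letter $s$ at its end of link $(j,r)$. A plan *spells* the word $w$ if it has the letter $w_j$ in all three of its slots in every block $j$. We denote this plan by $\hat w$ on either side. The distance between two plans is the number of slots in which they differ. We will use two facts:

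- Plans that spell different words have distance at least three.
- A buyer's plan and a seller's plan have the same package if and only if they spell the same word.

Let $\mathcal A$ and $\mathcal B$ be non-empty families of subsets of $H^{-1}(2)$.

**Assumption 1.** *$A\cap B\ne\emptyset$ for all $A\in\mathcal A$ and $B\in\mathcal B$.*

A buyer of type $A\in\mathcal A$ *accepts* the words in $H^{-1}(1)\cup A$. A seller of type $B\in\mathcal B$ accepts the words in $H^{-1}(0)\cup B$. All other words are *rejected*. The *penalty* $\pi_i(a)$ is one if $a$ spells a word that agent $i$ rejects, and zero otherwise. Her *loss* at $y\in\{0,1\}^G$ is

$$f_i(y)=\min_a\ \{\pi_i(a)+\|y-\chi(a)\|_\lambda\}.\tag{1}$$

**Definition 3.** *The class $\mathcal V(\mathcal A,\mathcal B)$ consists of the valuations*

$$v_i(x)=\langle\lambda,x\rangle+1-f_i(x)\ \text{ for buyers},\qquad v_i(x)=\langle\lambda,x\rangle-f_i(-x)\ \text{ for sellers}.$$

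These valuations are standard. They are non-decreasing because $|f_i(y)-f_i(y')|\le\|y-y'\|_\lambda$. The zero word has the empty package, and it is rejected by buyers and accepted by sellers. Hence $f_i(0)=1$ for buyers and $f_i(0)=0$ for sellers, so $v_i(0)=0$. All values are $O(m)$ in absolute value.

## 4 Competitive Equilibrium

This section shows that $\mathcal V(\mathcal A,\mathcal B)$ guarantees equilibrium. A *fractional allocation* gives each agent a lottery over bundles such that the expected bundles sum to $\bar x$. We use the criterion of Bikhchandani and Mamer (1997).

**Proposition 1.** *If the welfare of an allocation is at least the expected welfare of every fractional allocation, then the allocation is part of a competitive equilibrium.*

*Proof.* By linear programming duality, the maximal expected welfare equals $\min_p\{\langle p,\bar x\rangle+\sum_iU_i(p)\}$. For a minimizer $p$ we obtain $\sum_i[v_i(x^i)-\langle p,x^i\rangle]\ge\sum_iU_i(p)$. Hence $x^i\in D_i(p)$ for all $i$. □

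Fix an economy from the class and a feasible endowment. Welfare equals $\langle\lambda,\bar x\rangle+n_+$ minus the total loss. We therefore have to show that lotteries cannot reduce the total loss.

Put $n_r=n_+$ for odd $r$ and $n_r=n_-$ for even $r$. A *histogram* $h$ consists of real numbers $h_{j,r}(s)\ge0$ with $\sum_sh_{j,r}(s)=n_r$ for each slot. It records how often each letter is used. Its *mismatch* with the endowment is

$$M(h)=\sum_{g=(j,r,s,t)}\lambda_g\,\Big|\bar x_g-(-1)^{r+1}\big(h_{j,r}(s)-h_{j,r+1}(s)\big)\Big|.$$

For a side $\sigma\in\{+,-\}$, let $R_\sigma(w)$ be the number of its agents who reject $w$. Define

$$d_\sigma(h,w)=\sum_{\text{slots }(j,r)\text{ of }\sigma}\big(n_\sigma-h_{j,r}(w_j)\big),\qquad P_\sigma(h)=\max_w\big(R_\sigma(w)-d_\sigma(h,w)\big)^+.$$

If $h$ counts the letters of a list of plans, then $d_\sigma(h,w)$ is the total distance of the plans on side $\sigma$ from $\hat w$. Let $F=M+P_++P_-$.

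**Lemma 2.** *(i) For every fractional allocation there is a histogram $h$ such that the expected total loss is at least $F(h)$.*

*(ii) For every integral histogram $h$ there is an allocation with total loss at most $F(h)$.*

*Proof.* (i) Attach to each realized bundle a plan $a^i$ that attains (1), and let $h$ be the expected letter counts. By the triangle inequality, the expected norm terms in (1) sum to at least $M(h)$. An agent who rejects $w$ has $\pi_i(a^i)\ge1-\operatorname{dist}(a^i,\hat w)$. So the expected penalties on side $\sigma$ sum to at least $R_\sigma(w)-d_\sigma(h,w)$ for every $w$, and hence to at least $P_\sigma(h)$.

(ii) On side $\sigma$, choose plans with letter counts $h$ and with the least total penalty. We claim that this penalty is at most $P_\sigma(h)$. If it is positive, some agent, say agent 1, holds a plan $\hat w$ and rejects $w$.

Suppose that the plan of another agent $i$ differs from $\hat w$ in two or more slots. Pick two of them, and let the two agents exchange their letters in one of these slots. Agent 1 is then at distance one from $\hat w$ and spells no word. The two plans that agent $i$ could obtain have distance two from each other, so one of them spells no word. That exchange lowers the total penalty, a contradiction.

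Thus all plans are within distance one of $\hat w$. An agent at distance one has no penalty. She must reject $w$, since otherwise exchanging her whole plan with agent 1 would lower the total penalty. There are $d_\sigma(h,w)$ such agents. The total penalty is therefore $R_\sigma(w)-d_\sigma(h,w)$, which proves the claim.

Now give each buyer $\chi(a^i)$ and each seller $-\chi(a^i)$, and let $z$ be the sum. Since $\bar x$ is feasible, changing $|\bar x_g-z_g|$ individual entries for each good $g$ produces an allocation. These changes add at most $\|\bar x-z\|_\lambda=M(h)$ to the loss. □

It remains to show that $F$ has an integral minimizer. The next lemma uses the weights to remove all but one source of fractions.

**Lemma 3.** *There is an integral histogram $h^*$ with the following property. For every histogram $h$ there is a histogram $h'$ such that $F(h')\le F(h)$ and $h'_{j,r}(s)-h^*_{j,r}(s)$ does not depend on $r$.*

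*Proof.* For each block $j$, form a network with nodes $o_0,\dots,o_6$ and $(r,s)$ for $1\le r\le5$ and $s\in\Sigma$. The *line* of the letter $s$ is the path

$$o_0\to(1,s)\to\dots\to(5,s)\to o_6.$$

Its $r$th arc carries the flow $h_{j,r}(s)\ge0$. A *side arc* $(r,s)\to o_r$ carries the flow $h_{j,r}(s)-h_{j,r+1}(s)$, which may have either sign. Node $o_0$ supplies $n_1$, node $o_6$ absorbs $n_6$, and node $o_r$ absorbs $n_r-n_{r+1}$ for $1\le r\le5$.

Histograms are exactly the feasible flows in these networks. The function $M$ is a sum of convex piecewise linear costs on side arcs, with integer breakpoints. By the integrality theorem for minimum cost flows, it has an integral minimizer $h^*$.

Decompose the circulation $h-h^*$ as $\sum_C\tau_CC$ with $\tau_C>0$, where each $C$ is a simple cycle that agrees in sign with $h-h^*$ on its arcs. Adding any part of this sum to $h^*$ gives a histogram. Hence the one-sided derivative $\Delta_C$ of $M$ at $h^*$ in direction $C$ is non-negative. Convexity on each arc and the agreement of signs give

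$$M(h)-M(h^*)\ge\sum_C\tau_C\Delta_C.\tag{2}$$

Suppose that $C$ uses a side arc. Then it passes through some $o_r$ with $1\le r\le5$, along two side arcs with different letters. So it uses a side arc with a non-zero letter. Each such arc contributes to $\Delta_C$ the weight of its group times a sum of $T$ signs, which is odd. The weights are six times distinct powers of two. Therefore $\Delta_C$ is a non-zero multiple of six, and $\Delta_C\ge6$.

A cycle without side arcs runs forward along one line and backward along another. Let $h'$ be $h^*$ plus the terms $\tau_CC$ of these cycles. It has the required form, and $M(h')=M(h^*)$. Let $\tau$ be the sum of $\tau_C$ over the remaining cycles. By (2), $M(h')\le M(h)-6\tau$. A unit of flow around a cycle changes $d_\sigma(\cdot,w)$ by at most three, so $P_\sigma(h')\le P_\sigma(h)+3\tau$ for both sides. Hence $F(h')\le F(h)$. □

Split $h^*$ into a fixed part and a number of free units:

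$$\kappa_{j,r}(s)=h^*_{j,r}(s)-\min_{r'}h^*_{j,r'}(s),\qquad \rho_j=\sum_s\min_{r'}h^*_{j,r'}(s).$$

A *placement* $u$ consists of numbers $u_j(s)\ge0$ with $\sum_su_j(s)=\rho_j$. The histograms of the form given in Lemma 3 are exactly $h^u_{j,r}(s)=\kappa_{j,r}(s)+u_j(s)$, and they all have the same mismatch. Note that a free unit can be placed on any letter.

**Lemma 4.** *Under Assumption 1 there is an integral placement $u$ such that $P_\sigma(h^u)\le P_\sigma(h^{u'})$ for both sides $\sigma$ and all placements $u'$.*

*Proof.* Call block $j$ *open* if $\rho_j>0$ and *closed* otherwise. If all blocks are closed, there is only one placement. So assume that some block is open. Since $\rho_j\le\min\{n_+,n_-\}$, both sides are non-empty.

*A side with $n\ge2$ agents.* Call the letter $s$ *crowded* in block $j$ if the sum of $\kappa_{j,r}(s)$ over the three slots of this side exceeds $n-\rho_j$. These sums total $3(n-\rho_j)$, so at most two letters are crowded. Call $u$ *spread* if, in every block, it puts nothing on crowded letters and at most $\lceil\rho_j/2\rceil$ on any letter.

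A spread placement minimizes $P_\sigma$. To see this, fix $w$. If $u_j(w_j)>0$ for some $j$, then block $j$ alone contributes at least

$$3n-(n-\rho_j)-3\lceil\rho_j/2\rceil\ge n$$

to $d_\sigma(h^u,w)$, because $3\lceil\rho_j/2\rceil-\rho_j\le\max\{2,\rho_j\}\le n$. As $R_\sigma(w)\le n$, the term of $w$ in $P_\sigma(h^u)$ is zero. If $u_j(w_j)=0$ for all $j$, then $d_\sigma(h^u,w)\ge d_\sigma(h^{u'},w)$ for every $u'$.

*A side with one agent.* Here $\rho_j=1$ in every open block. Her letters in closed blocks are fixed by $\kappa$. An integral placement selects one letter for all her slots in each open block, and $P_\sigma(h^u)$ is the penalty of the resulting plan. Call her *safe* if her three letters in some closed block are not all equal. A safe agent never spells a word. An agent who is not safe always spells one, and she accepts all words of one color. In either case, by Lemma 1(ii), once the letters in all open blocks but one are chosen, at least three letters in the remaining block give her zero penalty.

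We now combine the two sides.

(a) Both sides have at least two agents. In each open block, at most four letters are crowded for some side. Divide the free units as evenly as possible between two other letters. This placement is spread for both sides.

(b) Exactly one side has a single agent. In all open blocks but one, choose a letter that is not crowded for the other side. In the last open block, at least three letters give the single agent zero penalty, and one of them is not crowded.

(c) Both sides have a single agent. If one agent is safe, choose the letters so that the other has zero penalty. Suppose that neither is safe. If all blocks are open, let both spell a word in $A\cap B$, which exists by Assumption 1. Otherwise some open block $j$ is adjacent to a closed block. In that closed block the two agents have different letters, since no letter is common to all six slots. Choose arbitrary letters in the other open blocks. By Lemma 1(i), some letter in block $j$ gives the buyer a word of color 1 and the seller a word of color 0. Both penalties are zero. □

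**Theorem 1.** *If $\mathcal A$ and $\mathcal B$ satisfy Assumption 1, then $\mathcal V(\mathcal A,\mathcal B)$ guarantees equilibrium.*

*Proof.* By Lemmas 3 and 4, an integral histogram minimizes $F$. By Lemma 2, some allocation then has a total loss no larger than the expected total loss of any fractional allocation. Proposition 1 applies. □

## 5 Tâtonnement

Consider the *bilateral economy* with a buyer of type $A$, a seller of type $B$ and $\bar x=0$. Denote their losses by $f_A$ and $f_B$. Trading the bundle $y$ yields the surplus $1-f_A(y)-f_B(y)$. At the price vector $\lambda$, each agent demands exactly the trades at which her loss is zero. By Assumption 1, $\lambda$ is therefore always an equilibrium price vector and the gains from trade always equal one.

The next lemma shows that coming close to market clearing, at any prices, reveals an element of $A\cap B$.

**Lemma 5.** *Let Assumption 1 hold. Suppose that the buyer demands $x$ and the seller demands $x'$ at a common price vector, and that $\|x+x'\|_1<T/2$. Then rounding $x$ to its majority value in every group gives $\chi(\hat w)$ for a word $w\in A\cap B$.*

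*Proof.* Put $z=x+x'\in\{-1,0,1\}^G$. The two bundles form an equilibrium for the endowment $z$, so they minimize the total loss among allocations of $z$. One such allocation is obtained from the package of a word in $A\cap B$ by changing one entry for each good with $z_g\ne0$. The minimal loss is thus at most $\|z\|_\lambda$.

Let $a$ and $b$ attain (1) for $x$ and $-x'$, and put $\eta=\chi(a)-\chi(b)$. Then

$$\|z\|_\lambda\ \ge\ \pi_A(a)+\pi_B(b)+\|x-\chi(a)\|_\lambda+\|x'+\chi(b)\|_\lambda\ \ge\ \|z-\eta\|_\lambda.\tag{3}$$

The vector $\eta$ is constant on each group, and $z$ vanishes on more than half of each group. A group on which $\eta\ne0$ would therefore contribute strictly more to the right side of (3) than to the left. All other groups contribute equally. Hence $\eta=0$ and (3) holds with equality.

It follows that $a$ and $b$ spell the same word $w$ and that both penalties vanish. A word accepted by both agents lies in $A\cap B$. Equality in the triangle inequality also gives $x_g=\chi(a)_g$ whenever $z_g=0$, so majority rounding recovers $\chi(a)$. □

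We choose families for which such an element is hard to find. The proof of the following proposition is in the Appendix.

**Proposition 2.** *For every integer $\ell\ge8$ there are families $\mathcal A$ and $\mathcal B$ of subsets of a set of size $2^{16\ell}$ that satisfy Assumption 1, and independent random sets $A\in\mathcal A$ and $B\in\mathcal B$, with the following property. If one party knows $A$ and the other knows $B$, every randomized protocol of length $2^{\ell-1}$ outputs an element of $A\cap B$ with probability at most $3\cdot2^{-\ell}$.*

This gives our main result.

**Theorem 2.** *Let $\ell\ge8$, let $T\ge1$ be odd, and let $m=1275(2\ell+1)T$. There is a class of standard valuations on $m$ goods, with values of size $O(m)$, such that:*

*(i) The class guarantees equilibrium.*

*(ii) All its bilateral economies share an equilibrium price vector and have gains from trade equal to one.*

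*(iii) For a suitable independent distribution of the two valuations, every randomized protocol of length $2^{\ell-1}$ has probability at most $3\cdot2^{-\ell}$ of outputting bundles $x$ and $x'$ that are demanded at some common price vector and satisfy $\|x+x'\|_1<T/2$. The same bound holds for outputting a trade with positive surplus.*

*Proof.* Let $k=2\ell+1$. By Lemma 1(ii), $H^{-1}(2)$ has at least $256^{k-1}=2^{16\ell}$ elements. We may thus regard the families of Proposition 2 as families of subsets of $H^{-1}(2)$. Part (i) is Theorem 1, and part (ii) was shown above.

For (iii), Lemma 5 turns a successful output into an element of $A\cap B$ without further communication, so Proposition 2 applies. If a trade $y$ has positive surplus, both integer losses are zero. Then $y$ and $-y$ are demanded at $\lambda$ and sum to zero, which is a special case. □

For $T=1$ the bound is $2^{\Omega(m)}$ bits. For fixed $\varepsilon\in(0,1)$ we can instead take $\ell=\Theta(m^\varepsilon)$ and $T=\Theta(m^{1-\varepsilon})$. Excess demand of order $m^{1-\varepsilon}$ then persists for $2^{\Omega(m^\varepsilon)}$ bits.

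### Singleton Demand Reports

**Corollary 1.** *In the setting of Theorem 2(iii), consider any process that announces a price vector in each round and receives one demanded bundle from each agent. With probability at least $1-3\cdot2^{-\ell}$, the reported excess demand has $\ell_1$-norm at least $T/2$ in each of the first $2^{\ell-2}/m$ rounds. This holds for all tie-breaking rules that depend only on an agent's own valuation and the history.*

*Proof.* A round uses $2m$ bits. Output the reports from the round with the smallest excess demand and apply Theorem 2. □

Asking for entire demand sets does not remove the difficulty. Their description must then be exponentially long in the worst case, in any bidding language.

### Robust Guarantees

The following standard use of the ellipsoid method shows which additional property makes the allocation accessible. We include it to delimit Theorem 2.

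**Proposition 3.** *Let the valuations be integer-valued, with $v_i(0)=0$ and $|v_i|\le V$ for a known $V\ge2$. Suppose that an equilibrium exists for the valuations $v_i+\langle\epsilon^i,\cdot\rangle$ whenever the vectors $\epsilon^i$ are sufficiently small. Then an efficient allocation can be found from a number of singleton demand reports that is polynomial in $|N|$, $m$ and $\log V$.*

*Proof.* Marginal values, and hence values, can be elicited by binary search over prices (Blumrosen and Nisan 2009). Demand reports therefore allow us to maximize any linear function over

$$Q_i=\operatorname{conv}\{(x,t):-V-1\le t\le v_i(x)\}.$$

Optimization and separation are polynomially equivalent for rational polytopes of known encoding length (Grötschel, Lovász and Schrijver 1988). So we can find a vertex of $Q=\prod_iQ_i\cap\{\sum_ix^i=\bar x\}$ that maximizes $\sum_it_i$.

On the optimal face we have $t_i=U_i(p)+\langle p,x^i\rangle$ for an equilibrium price vector $p$. Our vertex is thus the unique maximizer over $Q$ of $\sum_i(t_i+\langle\epsilon^i,x^i\rangle)$ for some arbitrarily small $\epsilon^i$. An equilibrium allocation of the perturbed economy also maximizes this function. Hence the vertex is an allocation, and it is efficient. □

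Demand types are closed under adding linear functions, so Proposition 3 applies to the unimodular ones. For large $m$, the classes of Theorem 2 with $T=1$ therefore lie in no unimodular demand type. This is consistent with the necessity results of Baldwin and Klemperer (2019) and Lang and Yang (2026), which concern whole demand types or sufficiently rich classes.

## 6 Applications

### Auctions for Heterogeneous Goods

A seller can be viewed as a bidder for the goods that she keeps. This transfers the result to the setting of Ausubel (2006).

**Corollary 2.** *For infinitely many $m$ there is a class of standard valuations on $\{0,1\}^G$ that guarantees equilibrium and has the following property. With two bidders and one unit of each good, every randomized protocol that always finds an efficient allocation with probability at least $1/2$ has length $2^{\Omega(m)}$.*

*Proof.* Take $T=1$ in Theorem 2 and replace each seller's valuation $v$ by $x\mapsto v(x-\mathbf 1_G)-v(-\mathbf 1_G)$. An auction with supply $\bar x$ and $n_-$ such bidders is equivalent to the original economy with endowment $\bar x-n_-\mathbf 1_G$. Efficient allocations of $\mathbf 1_G$ between one bidder of each kind correspond to trades with surplus one. □

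### Approximate Efficiency

For arbitrary monotone valuations with $v_i(0)=0$, polynomially many demand reports secure a fraction $\Omega(m^{-1/2})$ of the maximal welfare (Blumrosen and Nisan 2009). Existence guarantees for auctions are often stated only for one unit of each good. A guarantee of this weaker kind does not improve the exponent.

**Theorem 3.** *Let $n\ge2$ and $\ell\ge8$ satisfy $2^\ell\ge2n^2$, and let $m=n+16\ell n(n-1)$. There is a class of standard valuations on $\{0,1\}^G$, with values in $\{0,1\}$, such that:*

*(i) Every auction with any number of bidders from the class and one unit of each good has a competitive equilibrium.*

*(ii) For a suitable independent distribution of $n$ bidders, the maximal welfare is always $n$, while every randomized protocol of length $2^{\ell-1}$ achieves expected welfare at most $2$.*

*Proof.* There are $n$ *roles*, each with a personal good. For each pair of roles $i<j$ there is a set $G_{ij}$ of $16\ell$ couples of goods. Identify the ground set of Proposition 2 with $\{0,1\}^{16\ell}$. An element $e$ selects one good from each couple. Call this set $X_{ij}(e)$, and let $X_{ji}(e)$ be its complement in $G_{ij}$. Then $X_{ij}(e)$ and $X_{ji}(e')$ are disjoint if and only if $e=e'$.

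A valuation in role $i$ is specified by sets $E_{ij}\in\mathcal A$ for $j>i$ and $E_{ij}\in\mathcal B$ for $j<i$. A bundle has value one if it contains the personal good of role $i$ and, for each $j\ne i$, a set $X_{ij}(e)$ with $e\in E_{ij}$. All other bundles have value zero.

(i) Choose one bidder from each role that is present. By Assumption 1, all chosen bidders can receive value one simultaneously. Price their personal goods at one and all other goods at zero, and distribute the remaining goods arbitrarily. Every bidder obtains utility zero and cannot obtain more.

(ii) Take one bidder in each role, and draw all sets independently as in Proposition 2. By (i), welfare $n$ is attainable. If bidders $i<j$ both receive value one, then the part of $G_{ij}$ given to $i$ equals $X_{ij}(e)$ for some $e\in E_{ij}\cap E_{ji}$. Fixing all other sets leaves a two-party protocol, so this event has probability at most $3\cdot2^{-\ell}$. The realized welfare $W$ satisfies $W\le1+\binom W2$. Hence $\mathbb E W\le1+3\binom n22^{-\ell}\le2$. □

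For fixed $\varepsilon\in(0,1/2)$, choose $\ell=\Theta(m^{2\varepsilon})$ and $n=\Theta(m^{1/2-\varepsilon})$. Exceeding a fraction $O(m^{-1/2+\varepsilon})$ of the welfare then requires $2^{\Omega(m^{2\varepsilon})}$ bits.

## 7 Discussion

An existence guarantee makes equilibrium prices and the maximal welfare easy to find. We have shown that it does not do the same for the allocation, even when it covers all sets of agents and all feasible endowments. The question of Drexl and Kleiner (2015) thus has a negative answer for auctions that must allocate efficiently with subexponential communication. The obstacle arises before incentives are considered.

The classes were built for this purpose, and their constants are very large. The hidden gains from trade equal one, while gross values are of order $m$. The guarantee also depends on exact indifferences, as Proposition 3 shows it must.

Two questions remain. Theorem 3 guarantees equilibrium only at unit supply, and we do not know whether its welfare bound holds for monotone valuations under the full guarantee of Definition 1. Our valuations also involve complementarities, and we do not know whether Theorem 2 holds within the submodular valuations.

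## Appendix: Communication Complexity

We prove Proposition 2. Let $\mathbb F$ be the field with $2^{16\ell}$ elements, and put $K=2^\ell$ and $\delta=2^{-3\ell}$. Let $L\subseteq\mathbb F$ be an additive subgroup of index $2^{3\ell}$. Define

$$A=\{e\in\mathbb F:e^{K+1}+q(e)\in L\},\qquad B=\{e\in\mathbb F:e^{K+3}+q'(e)\in L\},$$

where $q$ and $q'$ are independent uniform polynomials over $\mathbb F$ of degree less than $K$. Let $\mathcal A$ and $\mathcal B$ be the families of all sets that can arise. By interpolation, any $K$ of the events $\{e\in A\}$ are independent, and each has probability $\delta$. The same holds for $B$.

We use Weil's bound (Lidl and Niederreiter 1997, Theorem 5.38). If $\psi$ is a non-trivial additive character of $\mathbb F$ and $f$ is a polynomial of odd degree $d$, then $|\sum_e\psi(f(e))|\le(d-1)|\mathbb F|^{1/2}$.

**Lemma A.1.** *The families $\mathcal A$ and $\mathcal B$ satisfy Assumption 1.*

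*Proof.* The indicator function of $L$ is $x\mapsto\delta\sum_{c\in L^\perp}\psi(cx)$, where the annihilator $L^\perp$ has $1/\delta$ elements. Thus

$$|A\cap B|=\delta^2\sum_{c,c'\in L^\perp}\ \sum_e\psi\Big(c\,\big(e^{K+1}+q(e)\big)+c'\big(e^{K+3}+q'(e)\big)\Big).$$

For $(c,c')\ne(0,0)$ the polynomial has odd degree $K+1$ or $K+3$. Hence

$$|A\cap B|\ge\delta^2|\mathbb F|-(K+2)|\mathbb F|^{1/2}=2^{10\ell}-(2^\ell+2)2^{8\ell}>0.\qquad\square$$

By averaging, it suffices to consider a deterministic protocol, and we may pad it to exactly $K/2$ steps. Each partial transcript is the intersection of an event about $A$ and an event about $B$. So $A$ and $B$ remain independent given the transcript, and a bit sent by one party leaves the conditional distribution of the other party's set unchanged. Let $\alpha_e$ and $\beta_e$ be the conditional probabilities of $e\in A$ and $e\in B$. Put $\tilde\alpha_e=(\alpha_e-2\delta)^+$ and $\tilde\beta_e=(\beta_e-2\delta)^+$.

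**Lemma A.2.** *After any fixed number of steps, $\mathbb E\max\{\sum_e\tilde\alpha_e,\sum_e\tilde\beta_e\}\le2K+1$.*

*Proof.* For every fixed $Y\subseteq\mathbb F$ we have $\mathbb E|B\cap Y|^K\le(\delta|Y|+K)^K$. Indeed, expand the power into a sum over $K$-tuples. Each successive entry either is new and contributes a factor $\delta$, or repeats one of fewer than $K$ earlier entries.

Consider a transcript of probability at least $2^{-K}$, and let $Y=\{e:\beta_e>2\delta\}$. By Jensen's inequality,

$$\sum_{e\in Y}\beta_e\le\big(2^K\,\mathbb E|B\cap Y|^K\big)^{1/K}\le2\delta|Y|+2K.$$

Thus $\sum_e\tilde\beta_e\le2K$, and likewise $\sum_e\tilde\alpha_e\le2K$. The remaining transcripts have total probability at most $2^{K/2}2^{-K}\le1/|\mathbb F|$, since $2^{\ell-1}\ge16\ell$. On these transcripts both sums are at most $|\mathbb F|$. □

*Proof of Proposition 2.* Consider $\Psi=\sum_e\tilde\alpha_e\tilde\beta_e$, which is initially zero. Suppose that the holder of $A$ sends the next bit. Then $\tilde\beta_e$ is unchanged. Since $\alpha_e$ is a martingale, the conditional expectation of the new value of $\tilde\alpha_e$ is at most $\alpha_e\le\tilde\alpha_e+2\delta$. The conditional expected increase of $\Psi$ is therefore at most $2\delta\sum_e\tilde\beta_e$. The case of the other party is symmetric. By Lemma A.2, after $K/2$ steps,

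$$\mathbb E\Psi\le\delta K(2K+1).$$

Given the final transcript, the output $e$ lies in $A\cap B$ with probability $\alpha_e\beta_e\le\tilde\alpha_e\tilde\beta_e+4\delta\le\Psi+4\delta$. The probability of success is thus at most $\delta(2K^2+K+4)\le3\delta K^2=3\cdot2^{-\ell}$. Together with Lemma A.1, this proves the proposition. □
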